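# Optimal Balanced Almost Uniform Permutations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how close to uniform the initial segments of a random ordering of vectors can be when all partial sums must remain bounded. For $m$ vectors in the Euclidean unit ball of $\mathbf R^d$ with sum zero and second moment matrix $\Gamma$, and a bound $\Delta$ on the partial sums, the best uniformity factor is $\det(I+d\Gamma/\Delta^2)^{1/2}$, up to a constant depending only on $d$. This holds for all $\Delta\ge 7\kappa_d\sqrt d$, where $\kappa_d\le\sqrt d$ is a normalized Steinitz constant that a recent preprint shows to be bounded. For $\Delta\ge Cd^2\log(2d)$ the constant is $e^{O(d)}$. Consequently the balanced almost uniform permutations of Morris and Sinclair can be made $O_d(m^{d/2})$-uniform in every dimension, and this exponent is optimal.

## 1 Introduction

Let $w_1,\dots,w_m$ be vectors in $\mathbf R^d$ of Euclidean norm $|w_i|\le1$ with $\sum_iw_i=0$. We regard them as the weights of $m$ items and write $w(U)=\sum_{i\in U}w_i$. A permutation $\pi$ of the items is *$\Delta$-balanced* if each initial segment $\pi\{1,\dots,k\}$ has weight of norm at most $\Delta$. A random permutation is *$\lambda$-uniform* if
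$$\Pr[\pi\{1,\dots,k\}=U]\le\lambda\binom mk^{-1}$$
for all $k$ and all sets $U$ of size $k$. Let $\lambda(\Delta)$ be the least $\lambda$ for which some $\lambda$-uniform permutation is $\Delta$-balanced with probability one. Geometrically, we want a random monotone path between opposite corners of the cube $\{0,1\}^m$ that stays in the slab $|w(U)|\le\Delta$ and favors no vertex too strongly.

Morris and Sinclair [13] introduced such permutations to prove that random walk on knapsack solutions is rapidly mixing. For $d=1$ they obtained $\lambda=O(m^{1/2+\epsilon})$ with $\Delta=O(\epsilon^{-1/2})$, and observed that the exponent cannot be less than $1/2$. For general $d$, an induction on the dimension gave them a balance parameter exponential in $d$ and a uniformity factor polynomial in $m$. The degree supplied by that induction exceeds $1000$ for $d=2$ and grows faster than $(d!)^2$. Any polynomial sufficed for their application, and we know of no later improvement.

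Here we ask for the true value of $\lambda(\Delta)$, for every set of weights. One obstruction is immediate. If the slab contains only a fraction $p(\Delta)$ of the vertices of the cube, then $\lambda(\Delta)\ge1/p(\Delta)$. One might expect others, since the path can never put an item back, can never leave the slab, and must cope with weights that behave very differently in different directions.

We show that there is no other obstruction once $\Delta$ passes a threshold depending only on $d$. Put
$$\Gamma=\sum_iw_iw_i^{T},\qquad D(\Delta)=\det\Big(I+\frac{d}{\Delta^2}\Gamma\Big)^{1/2}.$$
Let $\sigma_r$ be the *Steinitz constant* of $\mathbf R^r$, the least $\Delta$ for which every zero-sum family in the Euclidean unit ball has at least one $\Delta$-balanced permutation. Set $\kappa_d=\max_{r\le d}\sigma_r/\sqrt r$. Our main result (Theorem 5.4) is that
$$C_d^{-1}D(\Delta)\le \frac1{p(\Delta)}\le\lambda(\Delta)\le C_d\,D(\Delta)\qquad\text{for all }\Delta\ge7\kappa_d\sqrt d,$$
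where $C_d$ depends only on $d$. For $\Delta\ge Cd^2\log(2d)$ one may take $C_d=C^d$ with $C$ universal (Theorem 4.1).

Grinberg and Sevast'yanov [9] proved that $\sigma_r\le r$, so $1\le\kappa_d\le\sqrt d$. Following work of Banaszczyk [2] and of Dutta, Jha and Jiang [6], a recent preprint of OpenAI [14] shows that $\sigma_r=O(\sqrt r)$. By that theorem our threshold is $O(\sqrt d)$. This order is optimal, because the vertices of a regular simplex have no $\Delta$-balanced permutation for $\Delta<\sqrt d/2$. Our proofs do not use [14].

For an arbitrary norm we obtain balance $7\kappa_dd$ together with uniformity $O_d(m^{d/2})$, and the exponent is optimal (Corollary 5.5). We also find that, up to a factor depending on $d$, the cheapest way to block all monotone paths through the slab is to delete one of its layers (Corollary 5.6).

The volume of the slab is the subject of the reverse Littlewood–Offord problem. Beck [4] proved that a random signed sum of $m$ unit vectors has norm at most $\sqrt d$ with probability $\Omega_d(m^{-d/2})$; see also [10]. Distributions on balanced signings with large entropy are constructed in [7]. Those results concern a single subset, whereas we need a nested sequence of subsets of every size.

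The construction in [13] interleaves sequences that have each been balanced separately, and so pays for many more than $d$ constraints. We also interleave, but we first distribute the items *at random* among $2d+1$ streams, in such a way that running some streams ahead of the others tilts the probability of taking item $i$ by a linear function of $w_i$. Only $d$ lags then need to be controlled, and the uniformity factor is essentially the number of likely lag vectors. To guarantee balance with probability one, we remove all large local fluctuations from the streams in advance. This can be done at constant cost per stream.

Section 2 proves the lower bound. Section 3 constructs the streams and gives a criterion for uniformity. Section 4 treats the simpler case of a wide slab, and section 5 lowers $\Delta$ to the Steinitz threshold. One technical proof is deferred to the Appendix.

## 2 The volume of the slab

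Superscripts denote coordinates, and $\|\cdot\|$ is the maximum norm. After a rotation we may assume that $\Gamma$ is diagonal, with entries $\gamma_1\le\dots\le\gamma_d$. Note that $\sum_j\gamma_j\le m$. The letter $C$ denotes universal constants.

**Lemma 2.1** *We have $\lambda(\Delta)\ge1/p(\Delta)$. Moreover, $p(\Delta)\le108^d/D(\Delta)$ if $\Delta\ge d$, and $p(\Delta)\le(108d)^d/D(\Delta)$ if $\Delta\ge1$.*

**Proof:** Let $\pi$ be $\Delta$-balanced and $\lambda$-uniform, and let $k$ be an independent $\mathrm{Bin}(m,\frac12)$ variable. Then $\pi\{1,\dots,k\}$ lies in the slab and takes each value with probability at most $\lambda2^{-m}$. Hence $\lambda p(\Delta)\ge1$.

For the second claim we use Esseen's method [8]. The weight of a uniform random set is $Z=\frac12\sum_i\pm w_i$, with independent signs. Let $a=\Delta/\sqrt d$. By comparison with the volume of the ball of radius $2\Delta$, the ball of radius $\Delta$ is covered by at most $9^d$ grid cubes of side $a$.

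Let $\theta$ have independent coordinates, each a sum of two independent uniform variables on $[-\frac1{2a},\frac1{2a}]$. Its characteristic function is nonnegative, and is at least $2^{-d}$ on $[-\frac a2,\frac a2]^d$. Also $|\theta|\le d/\Delta\le1$, and each coordinate has density at most $a$. So the probability that $Z$ lies in a given cube is at most
$$2^d\,\mathrm E\prod_i\big|\cos(\theta\cdot w_i/2)\big|\le2^d\,\mathrm E\,e^{-\theta^T\Gamma\theta/8}\le2^d\prod_j\min\big\{1,a\sqrt{8\pi/\gamma_j}\big\}\le\frac{12^d}{D(\Delta)}.$$
Finally, for $1\le\Delta<d$ use $p(\Delta)\le p(d)$ and $D(\Delta)\le d^dD(d)$. $\square$

## 3 Streams and lags

### 3.1 Labels without large fluctuations

Each item will receive a label in $[0,1]$. Independent labels occasionally form large clumps. The next lemma removes every clump, while an observer who compares the labels with only a few fixed thresholds sees little change. The proof follows the pattern of Lévy's midpoint construction. Recursive halving that controls both weights and squared weights is also used in [1, Appendix A.3].

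**Lemma 3.1** *Let $u_1,\dots,u_n\in[-1,1]^{d'}$ and $V_j=\sum_i(u_i^j)^2$. There is a random vector $T\in[0,1]^n$ with the following properties.*

*(a) Almost surely, for all intervals $J\subseteq[0,1]$, all $j$ and all $0<\epsilon\le\frac12$,*
$$\Big|\sum_i\big(\mathbf 1[T_i\in J]-|J|\big)u_i^j\Big|\le\epsilon V_j|J|+C\epsilon^{-1}\log(2d'/\epsilon).$$

*(b) Fix $y_1,\dots,y_r$. An event determined by the indicators $\mathbf 1[T_i\le y_h]$ has probability at most $2^r$ times its probability under independent uniform labels. In particular, $T$ has a density.*

**Proof:** We assign a set $X(I)$ of items to each dyadic interval $I$, starting with all items in $[0,1]$. The set $X(I)$ is divided between the two halves of $I$ by fair coins, conditioned on passing the tests below. The nested intervals containing item $i$ shrink to its label $T_i$. The *imbalance* of a function $f$ on a set $X\subseteq X(I)$ is the absolute difference between $\frac12\sum_Xf$ and the sum of $f$ over the items of $X$ sent left. By Hoeffding's inequality [11], fair coins produce imbalance greater than $y$ with probability at most $2\exp(-2y^2/\sum_Xf^2)$.

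Let $L=C_0\log(2d')$ with $C_0$ large. We describe the tests for one coordinate, omitting its index. Let $H\ge0$ be the least integer with $L2^H\ge V$, and say that $I$ has *height* $h$ if $|I|=2^{h-H}$.

*Positive heights.* Put $e_h=\sqrt{L2^h(L+h)}$ for $h\ge0$. Then $e_h\le L2^h$ and $e_{h+1}\le\frac32e_h$. At height $h\ge0$ we maintain
$$\Big|\sum_{X(I)}f-|I|\sum_{i=1}^nf_i\Big|\le e_h\qquad\text{for }f=u\text{ and }f=u^2.\tag{1}$$
This holds at the root, and implies $\sum_{X(I)}u^2\le2L2^h$. At height $h+1$ we test that the imbalances of $u$ and $u^2$ on $X(I)$ are at most $e_h/4$. This preserves (1), and the failure probability is at most $4e^{-(L+h)/32}$.

*Other heights.* At height $-s\le0$, let $X'(I)=\{i\in X(I):|u_i|\le2^{-s/4}\}$. We maintain
$$\sum_{X'(I)}u^2\le2L2^{-s/3},\tag{2}$$
which we already know for $s=0$. We test that on $X'(I)$ the imbalance of $u$ is at most $L2^{-s/12}$ and that of $u^2$ is at most $\frac12L2^{-s/3}$. This preserves (2), since $\frac32<2^{2/3}$. As $\sum_{X'(I)}u^4\le2L2^{-5s/6}$, the failure probability is at most $4\exp(-L2^{s/6}/4)$.

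For large $C_0$, these failure bounds sum to at most $\frac12$ over all heights and coordinates. The conditionings along any one branch of the tree therefore multiply probabilities by at most $2$. In particular, almost surely no item follows a given branch forever, so no label equals a given point. The indicators in (b) are then almost surely determined by the divisions along $r$ branches, one converging to each $y_h$. This proves (b). Applying it to boxes shows that $T$ has a density.

For (a), let $I$ have height $-s\le0$, and define
$$\mathrm{err}(I)=\sup_{t\in I}\Big|\sum_{i\in X'(I)}\big(\mathbf 1[T_i\le t]-f_I(t)\big)u_i\Big|,$$
where $f_I(t)$ is the fraction of $I$ to the left of $t$. By (2), the items of $X'(I)$ with $|u_i|>2^{-(s+1)/4}$ have total absolute weight $O(L2^{-s/12})$. Together with the test on $u$, this shows that $\mathrm{err}(I)$ exceeds the larger error of its two halves by at most $O(L2^{-s/12})$. The error vanishes for large $s$, so it is $O(L)$ at height zero.

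An interval $J$ is a disjoint union of at most two dyadic intervals of each height $h\ge0$ and at most two subintervals of intervals of height zero. Put $z=L2^H|J|\le2V|J|+L$. Summing (1) and the errors just bounded, the left side of (a) is
$$O\Big(L+\sqrt{z\,(L+\log(1+z))}\Big).$$
Now (a) follows from the arithmetic–geometric mean inequality and the bound $\log(1+z)\le\mu z+\log(1/\mu)$, with $\mu$ a small multiple of $\epsilon^2$. $\square$

### 3.2 Random streams

Give item $i$ a random *type* $\xi_i\in\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$. It equals $\mathrm{sign}(w_i^j)\,\mathbf e_j$ with probability $|w_i^j|/\sqrt d$, and $0$ with the remaining probability. Thus $\mathrm E\,\xi_i=w_i/\sqrt d$. The items of one type form a *stream*. We write $\Pr_{\rm ind}$ for the model in which all types and labels are independent and the labels are uniform.

Let $M=\sum_iw_i\xi_i^T$. Hoeffding's inequality, applied to the vectors $\phi\in\{\pm1\}^d$, shows that with probability at least $1-d2^de^{-9d/2}\ge\frac12$,
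$$\big|(M\phi)^j-\gamma_j\phi^j/\sqrt d\big|\le3\sqrt{d\gamma_j}\,\|\phi\|\qquad\text{for all }j\text{ and all }\phi\in\mathbf R^d.\tag{3}$$
In our constructions the types are always conditioned on (3).

A *state* is a pair $x=(t,\phi)$ consisting of a time $t\in[0,1]$ and a vector of *lags* $\phi\in\mathbf R^d$ with $\|\phi\|\le\min\{t,1-t\}$. The states form a convex set. The *clock* of item $i$ is $t_i(x)=t+\phi\cdot\xi_i\in[0,1]$. Define
$$S(x)=\{i:T_i\le t_i(x)\},\qquad B(x)=w(S(x))-\Gamma\phi/\sqrt d.$$
The lag $\phi^j$ moves the $j$th coordinate of the weight by $\gamma_j\phi^j/\sqrt d$, and $B$ is the disturbance that the lags must cancel. Almost surely $B(0,0)=B(1,0)=0$. Since $\sum_iw_i=0$,
$$B(x)=(M-\Gamma/\sqrt d)\phi+\sum_i\big(\mathbf 1[i\in S(x)]-t_i(x)\big)w_i.\tag{4}$$
By (3), for any $\epsilon>0$ the $j$th coordinate of the first term changes by at most $\epsilon\gamma_j\|x-x'\|+3d/\epsilon$ between states $x$ and $x'$.

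### 3.3 A criterion for uniformity

Fix tolerances $\delta_i\in[0,1]$. For a state $x$ and a set $U$, let $\mathcal E(x,U)$ be the event that
$$T_i\le t_i(x)+\tfrac2m+\delta_i\ \text{ for all }i\in U,\qquad T_i\ge t_i(x)-\tfrac2m-\delta_i\ \text{ for all }i\notin U.$$

**Lemma 3.2** *Let the types, the labels and a permutation $\pi$ be jointly distributed. Suppose that the following hold for some constants $\alpha,\beta,\omega$ and $q>0$.*

*(i) $\Pr[\mathcal E(x,U)]\le\alpha\Pr_{\rm ind}[\mathcal E(x,U)]$ for all fixed $x$ and $U$.*

*(ii) For each $t\in\{0,\frac1m,\dots,1\}$ and each $j$, we are given a nonrandom set $\Theta_t^j\subseteq\mathbf R$ that is a union of at most $\beta$ sets, in each of which distinct points are at least $q\sqrt d/\gamma_j$ apart.*

*(iii) Almost surely, for every initial segment $U$ of $\pi$ there is a state $x=(t,\phi)$, with $t$ as in (ii) and $\phi\in\prod_j\Theta_t^j$, such that $\mathcal E(x,U)$ holds and*
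$$\Big(\frac1a+\frac1b\Big)\frac{\phi\cdot w(U)}{\sqrt d}+\frac2a\sum_{i\in U}\delta_i+\frac2b\sum_{i\notin U}\delta_i\le\omega,\tag{5}$$
*where $a=t+\frac2m$ and $b=1-t+\frac2m$.*

*Then $\pi$ is $\lambda$-uniform for $\lambda=C\alpha\beta^de^\omega\prod_j(1+15\sqrt{\gamma_j}/q)$.*

**Proof:** Fix $U$ of size $k$ and a state $x$ satisfying (5), and put $\theta=\phi/\sqrt d$. Averaging over the types gives
$$\Pr\nolimits_{\rm ind}[\mathcal E(x,U)]\le\prod_{i\in U}(a+\delta_i+\theta\cdot w_i)\prod_{i\notin U}(b+\delta_i-\theta\cdot w_i).$$
The numbers $a,b$ and all these factors lie in $(0,4]$. On that range $\log(a+y)\le\log a+y/a-y^2/32$. We also have $(\delta_i\pm\theta\cdot w_i)^2\ge\frac12(\theta\cdot w_i)^2-\delta_i^2$, and the complement of $U$ has weight $-w(U)$. Hence (5) gives
$$\Pr\nolimits_{\rm ind}[\mathcal E(x,U)]\le e^\omega a^kb^{m-k}\exp\Big(-\frac1{64d}\sum_j\gamma_j(\phi^j)^2\Big).$$

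We now sum over $x$. The sum of a nonnegative unimodal function over points at least $h$ apart is at most its maximum plus $1/h$ times its integral. So the sum over $\phi^j$ contributes at most $\beta(1+15\sqrt{\gamma_j}/q)$. The same fact, applied to $v^k(1-v)^{m-k}$ at the points $v=a/(a+b)$, gives
$$\sum_ta^kb^{m-k}\le\Big(1+\frac4m\Big)^m\Big(1+\frac{m+4}{m+1}\Big)\binom mk^{-1}\le4e^4\binom mk^{-1}.$$
The result follows from (i), (iii) and the union bound. $\square$

## 4 The case of a wide slab

We now choose the lags by a feedback rule. The rule is deliberately reluctant: it never cancels the whole disturbance. A nonzero lag and the corresponding coordinate of the weight therefore have opposite signs, and (5) holds with $\omega=0$.

**Theorem 4.1** *There is a universal constant $C$ such that, for every zero-sum family in the Euclidean unit ball of $\mathbf R^d$ and every $\Delta\ge Cd^2\log(2d)$,*
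$$C^{-d}D(\Delta)\le\lambda(\Delta)\le C^dD(\Delta).$$

**Proof:** The lower bound is Lemma 2.1. For the upper bound, choose the types and then label the streams independently, applying Lemma 3.1 to the weights in each. Put $q=\Delta/(14\sqrt d)$.

Between states $x$ and $x'$ each clock moves by at most $2\|x-x'\|$. Use Lemma 3.1(a) with $\epsilon=1/(6\sqrt d)$ in (4). The values of $V_j$ for the $2d+1$ streams sum to $\gamma_j$, and the additive terms total $O(d^{3/2}\log(2d))\le q/2$. Thus
$$|B^j(x)-B^j(x')|\le\frac{\gamma_j}{2\sqrt d}\|x-x'\|+\frac q2.\tag{6}$$

We construct a path of states $x(t)=(t,\phi(t))$ from $(0,0)$ to $(1,0)$, with each $\phi^j$ 1-Lipschitz. Write $z(t)=w(S(x(t)))$. If $\gamma_j<q\sqrt d$, set $\phi^j\equiv0$. Then $|z^j(t)|\le q$ by (6).

For every other coordinate put
$$n_j=\big\lfloor\gamma_j/(q\sqrt d)\big\rfloor,\qquad\tau_j=1/n_j,\qquad q_j=\gamma_j\tau_j/\sqrt d\in[q,2q].$$
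Note that $\tau_j\ge1/m$. By (6), $B^j$ changes by at most $q_j$ between states at distance at most $\tau_j$. Let $\psi(y)=\mathrm{sign}(y)\max\{0,\lfloor|y|\rfloor-4\}$. We set $\phi^j(n\tau_j)=h_n\tau_j$ and interpolate linearly, where
$$h_0=0,\qquad h_{n+1}=-\psi\big(B^j(x(n\tau_j))/q_j\big).$$

To see that this defines a 1-Lipschitz path of states, take the grid times of all coordinates in increasing order, and suppose it does so up to time $n\tau_j<1$. Successive arguments of $\psi$ differ by at most $1$, so $|h_{n+1}-h_n|\le1$. The segment from $x(n\tau_j)$ to $(1,0)$ consists of states and has length $(n_j-n)\tau_j$. Since $B(1,0)=0$, we get $|B^j(x(n\tau_j))|\le(n_j-n)q_j$. Hence $|h_{n+1}|\le n_j-n-1$, as required.

The clocks are nondecreasing along the path, so $S(x(t))$ increases from the empty set to the full set. Let $\pi$ be the order of entry. For fixed types and a fixed path, two items enter together only if their pair of labels lies on a curve of measure zero. There are finitely many possible paths, so almost surely there are no ties.

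*Balance.* For $t\in[n\tau_j,(n+1)\tau_j]$,
$$z^j(t)/q_j=B^j(x(t))/q_j+\phi^j(t)/\tau_j.$$
The last term lies between $h_n$ and $h_{n+1}$. Each of these equals $-\psi(y)$ for some $y$ within $2$ of $B^j(x(t))/q_j$. As $|y-\psi(y)|\le5$, we obtain $|z^j(t)|\le7q_j\le14q$. Hence $|z(t)|\le\Delta$.

*Uniformity.* Suppose that $\phi^j(t)<0$, and let $h\le-1$ be the smaller of $h_n$ and $h_{n+1}$. The corresponding $y$ is at least $|h|+4$, so $z^j(t)\ge2q_j$. In time $1/m\le\tau_j$ the value of $z^j$ changes by at most $2q_j$. Arguing symmetrically for positive lags, we get
$$\phi(t)\cdot z(u)\le0\qquad\text{whenever }|u-t|\le1/m.$$

An initial segment has the form $U=S(x(u))$. Put $t=\lfloor mu\rfloor/m$. Then $x(t)$ satisfies condition (iii) of Lemma 3.2, with all $\delta_i=0$ and $\omega=0$. For fixed $t$, the lag $\phi^j(t)$ lies in one of three fixed translates of $\tau_j\mathbf Z$, one for each possible slope. So (ii) holds with $\beta=3$. Given the types, $\mathcal E(x,U)$ involves two thresholds in each stream. So (i) holds with $\alpha=2\cdot4^{2d+1}$, by Lemma 3.1(b) and the conditioning on (3). Lemma 3.2 now gives
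$$\lambda(\Delta)\le C^d\prod_j\big(1+210\sqrt{d\gamma_j}/\Delta\big),$$
which is at most $C^dD(\Delta)$ for a larger $C$. $\square$

## 5 The general case

For smaller $\Delta$, feedback is too slow to absorb individual large items. We will therefore solve for the lags at a sequence of checkpoints, and put the large items between checkpoints in a Steinitz order. The rearranged batches must have bounded size, so the checkpoints for coordinate $j$ must be spaced on the scale $1/\gamma_j$. This forces us to work at several scales.

### 5.1 Scales and classes

We use constants $A,R,K,1/\eta,G$, where each of the last four is sufficiently large in terms of $d$ and its predecessors, and $K$ is a power of two. In this section and the Appendix:

- $O(\cdot)$ hides constants depending only on $d$;
- $O^*(\cdot)$ hides constants that may also depend on $A,R,K,\eta$, but not on $G$;
- $o(1)$ is a quantity that this choice of constants makes as small as we wish, uniformly in $m$ and the weights.

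The choices define a function $G(A)>A$. Set $a_0=2$ and $a_{n+1}=G(a_n^d)$. The list $1,\max\{\gamma_1,1\},\dots,\max\{\gamma_d,1\}$ has $d$ consecutive ratios, so for some $n\le d$ none lies in $(a_n,a_{n+1})$. Take $A=a_n^d$, and cut the list wherever the ratio is at least $G=a_{n+1}$. All our constants are now bounded in terms of $d$.

This divides the coordinates into *blocks* $0,\dots,\ell$. Let $g_s$ be the least entry of the $s$th part of the list, so that $g_0=1$ and $g_{s+1}\ge Gg_s$. In block $s$ we have $\gamma_j\le Ag_s$, and also $\gamma_j\ge g_s$ if $s\ge1$. Let $P_s$ be the projection onto the $r_s$ coordinates of block $s$. Possibly $r_0=0$.

Put $\rho_0=1$, and for $s\ge1$ let $\rho_s$ be the power of two in $[R/g_s,2R/g_s)$. The multiples of $\rho_s$ in $[0,1]$ are the *$s$-checkpoints*. Put $\eta_s=\eta^{3^{\ell-s}}$ and $\zeta=\eta_0^3$. The *class* of item $i$ is the least $s$ with $|P_sw_i|>\eta_s$, or $\ell+1$ if there is none. A class $s\le\ell$ has at most $dAg_s/\eta_s^2$ items.

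Let $W_c(x)$ be the weight of the class $c$ items in $S(x)$. We split it into a linear part and a noise term:
$$W_c(x)=\Lambda_c(x)+N_c(x),\qquad\Lambda_c(x)=\sum_{i\text{ in class }c}t_i(x)w_i.$$
Subscripts such as $>s$ denote sums over classes. We have $\Lambda_{>s}(x)=M\phi-\Lambda_{\le s}(x)$. So, by (3) and the bound on class sizes, if $x$ and $x'$ have the same time and $\|x-x'\|=O(\zeta\rho_s)$, then
$$|P_s(\Lambda_{>s}(x)-\Lambda_{>s}(x'))|=O(\zeta\rho_sAg_s/\eta_0^2)=O(AR\eta_0)=o(1).\tag{7}$$

We need labels for which small items contribute almost no noise between checkpoints. The following refinement of Lemma 3.1 is proved in the Appendix.

**Lemma 5.1** *Given the types, the labels can be chosen so that they have a density, (a)–(c) hold almost surely, and (d) holds.*

*(a) For all states $x,x'$ and all $j$ outside block $0$,*
$$\frac{\sqrt d}{\gamma_j}|B^j(x)-B^j(x')|\le\min\Big\{\frac{\|x-x'\|}{16}+\frac{O(1)}{\gamma_j},\ \frac{\zeta\|x-x'\|}2+\frac{O^*(1)}{\gamma_j}\Big\}.$$

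*(b) If $c>s$ and $\|x-x'\|\le\rho_s$, then $|P_s(N_c(x)-N_c(x'))|=o(1)$.*

*(c) For $s\le\ell$, every interval $J$ contains $O(1+|J|Ag_s/\eta_s^2)$ labels of class $s$.*

*(d) If $\delta_i$ depends only on the class of $i$, then condition (i) of Lemma 3.2 holds with $\alpha=O^*(1)$.*

### 5.2 The permutation

The construction has stages $s=0,\dots,\ell$. Stage $s$ fixes the lag functions $\phi^j(\cdot)$ in block $s$, which will be $\frac12$-Lipschitz and vanish at $0$ and $1$. It also assigns a *release time* to each item of class $s$. These times will be distinct multiples of $\rho_s/Q$ that are not $s$-checkpoints, where $Q=O^*(1)$ is a power of two specified below. Let $Y_s(t)$ be the weight of the items of classes less than $s$ released by time $t$.

At each $s$-checkpoint $t$ we choose a state $x_s(t)=(t,\phi_s(t))$, whose lags in earlier blocks are those already fixed, and a set $H_s(t)$ of class $s$ items. They will satisfy
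$$H_s(t)\text{ and }S(x_s(t))\text{ agree on each class }s\text{ item with }|T_i-t_i(x_s(t))|>\zeta/g_s,\tag{8}$$
$$\big|P_s\big(Y_s(t)+w(H_s(t))+W_{>s}(x_s(t))\big)\big|\le\tfrac12\sqrt{r_s}+o(1).\tag{9}$$
At $t=0$ and $t=1$ we take zero lags, and let $H_s$ be the empty set and the whole class respectively. These are the only checkpoints when $s=0$.

*Step 1: Solving for the lags.* Let $s\ge1$. For $j$ in blocks $s,\dots,\ell$, define
$$\Phi_s^j(x)=\phi^j-\frac{\sqrt d}{\gamma_j}\big(Y_s(t)+W_{\ge s}(x)\big)^j=-\frac{\sqrt d}{\gamma_j}\big(B(x)+Y_s(t)-W_{<s}(x)\big)^j.$$
This vanishes at $(0,0)$ and $(1,0)$. By Lemma 5.1(c) and the spacing of earlier releases, $Y_s-W_{<s}$ changes by $O(1)+O^*(g_{s-1})\|x-x'\|$ between $x$ and $x'$. Since $\gamma_j\ge Gg_{s-1}$, Lemma 5.1(a) gives
$$|\Phi_s^j(x)-\Phi_s^j(x')|\le\min\Big\{\frac{\|x-x'\|}8+\frac{O(1)}{\gamma_j},\ \zeta\|x-x'\|+\frac{O^*(1)}{\gamma_j}\Big\}.\tag{10}$$

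Fix an interior checkpoint $t$, and put $t_*=\min\{t,1-t\}\ge R/g_s$. Let each lag $\phi^j$ that is not yet fixed range over the multiples of $\zeta/\gamma_j$ in $[-t_*,t_*]$. On this grid, (10) gives $\|\Phi_s\|\le t_*/8+O(1)/g_s\le t_*/2$. The piecewise multilinear interpolation of $\Phi_s$ therefore maps the box spanned by the grid into itself. By Brouwer's theorem it has a fixed point.

Interpolation reproduces the identity map. Hence there is a probability distribution on the corners $x$ of one grid cell under which $Y_s(t)+W_{\ge s}(x)$ has mean zero in blocks $s,\dots,\ell$. Let $x_s(t)$ be any corner of this cell. The cell has diameter at most $\zeta/g_s$, so by (10),
$$|\phi_s^j(t)-\Phi_s^j(x_s(t))|\le2\zeta/g_s+O(1)/\gamma_j\qquad\text{in blocks }s,\dots,\ell.\tag{11}$$

*Step 2: Rounding.* For $i$ in class $s$, let $y_i$ be the probability that $i\in S(x)$ under this distribution. By (7) and Lemma 5.1(b), $P_sW_{>s}$ varies by $o(1)$ over the corners. So
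$$\Big|P_s\Big(Y_s(t)+\sum_iy_iw_i+W_{>s}(x_s(t))\Big)\Big|=o(1).$$
We round $y$ in the standard way (cf. [3, 5]). Move its fractional entries within $[0,1]$, preserving $\sum_iy_iP_sw_i$, until at most $r_s$ remain fractional. Rounding those independently has mean squared error at most $r_s/4$, so some rounding has error at most $\frac12\sqrt{r_s}$. The resulting set $H_s(t)$ satisfies (8) and (9).

*Step 3: Interpolating.* For consecutive checkpoints $t<t'$, let $h$ be the largest value of $|\phi_s^j(t')-\phi_s^j(t)|$ in blocks $s,\dots,\ell$. If $s=0$ then $h=0$. Otherwise (10) and (11) give $h\le\frac18\max\{\rho_s,h\}+O(1)/g_s$, and so $h\le\rho_s/2$ because $R$ is large. Define $\phi^j(\cdot)$ in block $s$ by linear interpolation of the values $\phi_s^j(t)$.

From $x_s(t)$ to $x_s(t')$ every clock advances by between $\rho_s/2$ and $3\rho_s/2$. Hence $H_s(t)\subseteq H_s(t')$ by (8). By Lemma 5.1(c), the *batch* $H_s(t')\setminus H_s(t)$ has size $n=O(AR/\eta_0^2)$. Take $Q$ to be a power of two exceeding this bound.

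Put the batch in a Steinitz order for the vectors $P_sw_i$ minus their batch average; these vectors have norm at most $2$. Release its $k$th item at time
$$t+\Big\lfloor\frac{kQ}{n+1}\Big\rfloor\frac{\rho_s}Q.$$
For $0\le v\le1$, the number released by time $t+v\rho_s$ is within $2$ of $vn$. So on $[t,t']$ the $P_s$-weight of the released class $s$ items stays within $2\sigma_{r_s}+2$ of its linear interpolation. This completes stage $s$.

After the last stage we have a path of states $x(u)=(u,\phi(u))$. Let $U(u)$ consist of the items of classes $0,\dots,\ell$ released by time $u$, together with the class $\ell+1$ items of $S(x(u))$. These sets increase with $u$, and $\pi$ is the order of entry.

A release time of class $c$ is a $c'$-checkpoint for each $c'>c$, so no two releases coincide. Ties involving class $\ell+1$ have probability zero, as in section 4. Thus every initial segment of $\pi$ is some $U(u)$.

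### 5.3 Balance and uniformity

Stage $s$ made provisional choices for the lags in later blocks. We first check that the final choices are close to them.

**Lemma 5.2** *If $t$ is an $s$-checkpoint and $|u-t|\le\rho_s$, then $|\phi^j(u)-\phi_s^j(t)|=O(\zeta\rho_s)$ for all $j$ in blocks greater than $s$.*

**Proof:** We may assume $s<\ell$. By (8) and Lemma 5.1(c), $w(H_s(t))-W_s(x_s(t))=O^*(1)$. So for $s\ge1$, the values of $\Phi_s^j$ and $\Phi_{s+1}^j$ at $x_s(t)$ differ by $O^*(1)/g_{s+1}$. Then (11) gives
$$|\phi_s^j(t)-\Phi_{s+1}^j(x_s(t))|=O(\zeta\rho_s).$$
For $s=0$ the left side is zero.

Let $t'$ be an $(s+1)$-checkpoint within $\rho_s$ of $t$, and let $h$ be the largest value of $|\phi_{s+1}^j(t')-\phi_s^j(t)|$ in blocks greater than $s$. Combine the last display with (11) at stage $s+1$ and the second bound in (10). This gives $h\le\zeta\max\{\rho_s,h\}+O(\zeta\rho_s)$, so $h=O(\zeta\rho_s)$.

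Suppose $j$ is in block $c$. Apply this estimate successively to the last $(s+1)$-checkpoint, ..., the last $c$-checkpoint not exceeding $u$. From the last of these to $u$, the lag $\phi^j$ moves by at most $\rho_c\le\zeta\rho_s$. $\square$

In particular $\|x(u)-x_s(t)\|\le\rho_s$ in the setting of the lemma. Between consecutive $s$-checkpoints $t,t'$, the class $s$ part of $U(u)$ lies between $H_s(t)$ and $H_s(t')$. So (8) shows that, for $s\le\ell$,
$$U(u)\text{ and }S(x(u))\text{ agree on each class }s\text{ item with }|T_i-t_i(x(u))|>3\rho_s.\tag{12}$$

**Lemma 5.3** *The permutation $\pi$ is almost surely $7\kappa_d\sqrt d$-balanced, and it is $\lambda$-uniform for $\lambda=O^*(1)\prod_j(1+\sqrt{\gamma_j})$.*

**Proof:** Fix $s$ with $r_s\ge1$, and let $u$ lie between consecutive $s$-checkpoints $t,t'$. We compare $P_sw(U(u))$ with the linear interpolation of the vectors in (9) at $t$ and $t'$, treating three kinds of items separately.

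*Classes less than $s$.* Two releases of classes $c\le c'$ are distinct multiples of $\rho_{c'}/Q$. So releases of classes less than $s$ are at least $\rho_{s-1}/Q>\rho_s$ apart. At most one falls in $[t,t']$, and the deviation is at most $1$.

*Class $s$.* The deviation is at most $2\sigma_{r_s}+2$, by Step 3.

*Classes greater than $s$.* For $s<c\le\ell$, (12) and Lemma 5.1(c) show that $U(u)$ and $S(x(u))$ differ on $O(AR/\eta_c^2)$ items of class $c$. Each has $|P_sw_i|\le\eta_s\le\eta_c^3$. So the contribution of these classes is $P_sW_{>s}(x(u))+o(1)$. By Lemma 5.2, $x(u)$ is within $O(\zeta\rho_s)$ of the point at time $u$ on the segment from $x_s(t)$ to $x_s(t')$. Now (7) bounds the deviation of the linear part and Lemma 5.1(b) bounds that of the noise. The total deviation is $o(1)$.

Together with (9), these estimates give
$$|P_sw(U(u))|\le\tfrac12\sqrt{r_s}+2\sigma_{r_s}+4\le7\kappa_d\sqrt{r_s}.$$
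Summing the squares over $s$ proves the balance claim.

For uniformity we apply Lemma 3.2, with $\delta_i=\min\{1,3\rho_s\}$ in class $s\le\ell$ and $\delta_i=0$ in class $\ell+1$. Condition (i) is Lemma 5.1(d). For $U=U(u)$ take $t=\lfloor mu\rfloor/m$. Then $\mathcal E(x(t),U)$ holds by (12).

Since $|\phi(t)|/\sqrt d\le\min\{a,b\}$, the first term of (5) is at most $2|w(U)|=O(1)$. At most $uQ/\rho_s$ items of class $s$ are released by time $u$, and at most $(1-u)Q/\rho_s$ afterwards. As $u\le a$ and $1-u\le b$, the other two terms of (5) are $O(Q)$. So $\omega=O^*(1)$.

Finally, the lags in block $0$ vanish. In block $s\ge1$, the lag $\phi^j(t)$ is a convex combination of two multiples of $\zeta/\gamma_j$, with coefficients determined by $t$. These multiples differ by at most $\rho_s/2$, so their difference has at most $1+2AR/\zeta$ possible values. Thus (ii) holds with $\beta=O^*(1)$ and $q=\zeta/\sqrt d$. $\square$

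**Theorem 5.4** *For each $d$ there is a constant $C_d$ such that, for every zero-sum family in the Euclidean unit ball of $\mathbf R^d$ and every $\Delta\ge7\kappa_d\sqrt d$,*
$$C_d^{-1}D(\Delta)\le1/p(\Delta)\le\lambda(\Delta)\le C_dD(\Delta).$$

**Proof:** The first two inequalities are Lemma 2.1. The third is Theorem 4.1 if $\Delta\ge Cd^2\log(2d)$. For smaller $\Delta$ we have $\prod_j(1+\sqrt{\gamma_j})=O(D(\Delta))$, so it follows from Lemma 5.3. $\square$

### 5.4 Two consequences

**Corollary 5.5** *Any $m$ vectors with sum zero in the unit ball of a $d$-dimensional normed space have a $C_dm^{d/2}$-uniform permutation whose partial sums all have norm at most $7\kappa_dd$. For any fixed norm and any bound on the partial sums independent of $m$, the exponent $d/2$ cannot be reduced.*

**Proof:** By John's theorem [12] there is a Euclidean norm $|\cdot|$ such that the given norm lies between $|\cdot|$ and $\sqrt d\,|\cdot|$. Apply Theorem 5.4 with $\Delta=7\kappa_d\sqrt d$. Since $\sum_j\gamma_j\le m$, the arithmetic–geometric mean inequality gives $D(\Delta)\le(1+m/\Delta^2)^{d/2}$. Equality holds when each of $\pm\mathbf e_1,\dots,\pm\mathbf e_d$ occurs $m/2d$ times. So optimality follows from Lemma 2.1 and the equivalence of norms. $\square$

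**Remark:** Taking the maximum norm, after rescaling the coordinates, we see that [13, Theorem 6.3] holds with $c_d=7\kappa_dd$ and $p_d(m)=C_dm^{d/2}$. For $d=1$ we get a $7$-balanced $O(\sqrt m)$-uniform permutation of zero-sum weights, with no $\epsilon$ in the exponent. $\square$

Call a family $\mathcal F$ of sets a *$\Delta$-cutset* if it contains an initial segment of every $\Delta$-balanced permutation. Its *Lubell mass* is $\sum_{U\in\mathcal F}\binom m{|U|}^{-1}$.

**Corollary 5.6** *Under the hypotheses of Theorem 5.4, every $\Delta$-cutset has Lubell mass at least $C_d^{-2}p(\Delta)$. Some single layer $\{U:|U|=k,\ |w(U)|\le\Delta\}$ is a $\Delta$-cutset of mass at most $p(\Delta)$.*

**Proof:** An optimal random permutation meets the cutset with probability one, so the mass is at least $1/\lambda(\Delta)$. Every layer is a cutset, and $p(\Delta)$ is a weighted average of the masses of the layers. $\square$

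**Remark:** The separation of scales makes our constant $C_d$ very large. We do not know whether the bound $C^dD(\Delta)$ of Theorem 4.1 remains valid for $\Delta$ of order $\sqrt d$. $\square$

## Appendix

### A.1 Appendix for section 5.1

The idea is to take the labels of Lemma 3.1 and permute a bounded number of short intervals at each scale. Rearrangement of intervals appears, for a different purpose, in [13, section 5.1].

**Proof of Lemma 5.1:** Call the items of one type and one class a *group*. There are $O(1)$ groups, and we label them independently. Fix a group of class $c$. Apply Lemma 3.1 to the vectors with the following coordinates:

- the constant $1$;
- $w_i^j$, for all $j$;
- $\sqrt K\,w_i^j$ and $w_i^j/\eta_s$, for all $j$ in each block $s<c$.

These lie in $[-1,1]$, and there are at most $3d+1$ of them. Call the resulting labels $T_i'$, and put $\nu(J)=\sum_i(\mathbf 1[T_i'\in J]-|J|)w_i$, summed over the group. For $s<c$, Lemma 3.1(a) gives
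$$|P_s\nu(J)|=\begin{cases}O(AR/\sqrt K)&\text{if }|J|\le\rho_s/K,\\ O(\eta_s)&\text{if }s<\ell\text{ and }|J|\le K\rho_{s+1},\\ O\big(\sqrt K(AR+\log K)\big)&\text{if }|J|\le K\rho_s.\end{cases}\tag{13}$$
The first two cases use the two rescaled coordinates, with $\epsilon=\frac12$. The third uses $w_i^j$, with $\epsilon=K^{-1/2}$.

An *$s$-cell* is a dyadic interval of length $K\rho_s$, or the whole of $[0,1]$ if $s=0$. An *$s$-piece* is a dyadic interval of length $\rho_s/K$. A cell has at most $K^2$ pieces, and for $s<\ell$ each $s$-piece is a union of $(s+1)$-cells.

For each $s<c$ and each $s$-cell, put its pieces in a Steinitz order for the vectors $P_s\nu(\text{piece})$ minus their average. That average is $0$ if $s=0$, and is $o(1)/K$ otherwise, by the third case of (13). Hence any run of at most $2K$ consecutive pieces in the new order has total $P_s\nu$ of norm $o(1)$.

Carry out all these permutations, finest first, by translating the pieces. This defines a measure-preserving map $F$ of $[0,1]$, and we set $T_i=F(T_i')$. There are finitely many possible maps $F$, so $T$ has a density.

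For an interval $J$, the set $F^{-1}(J)$ is a union of $O(K^2)$ intervals, since at each level only the two cells containing the ends of $J$ matter. If $c\ge1$, it is also a union of at most $2+|J|K/\rho_{c-1}$ intervals, since $F$ translates each $(c-1)$-piece. Note that
$$K/\rho_{c-1}\le Kg_c/G\qquad\text{for }1\le c\le\ell.\tag{14}$$
If $c=0$, then $F$ is the identity.

*Proof of (b).* A group contributes $\pm\nu(F^{-1}J)$ to $N_c(x)-N_c(x')$, for an interval $J$ of length at most $2\rho_s$. This interval consists of at most two runs of $s$-pieces as above, and at most two parts of $s$-pieces. Inside an $s$-piece the $(s+1)$-cells keep their relative positions. So the preimage of a part of a piece is one interval of length at most $\rho_s/K$, together with $O(K^2)$ intervals of length at most $K\rho_{s+1}$. The latter do not occur if $c=s+1$. By (13), the total is $o(1)+O(K^2\eta_s)=o(1)$.

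*Proof of (c).* Apply Lemma 3.1(a) to the constant coordinate, on each interval making up $F^{-1}(J)$. The claim follows from (14) and the bound on class sizes.

*Proof of (a).* We estimate the terms of (4). For the second bound, apply Lemma 3.1(a) with $\epsilon=\zeta/(6\sqrt d)$ to each of the $O(K^2)$ intervals of the preimage, in each group. This shows that $B^j$ changes by at most $3\epsilon\gamma_j\|x-x'\|+O^*(1)$.

For the first bound, let $j$ lie in block $s\ge1$, and take $\epsilon=1/(100\sqrt d)$. For a group of class $c\le s$, use the other decomposition of the preimage. By (14), its additive terms total $O(1)+o(1)\gamma_j\|x-x'\|$. For a class $c>s$, apply (b) along the segment from $x$ to $x'$. This gives $o(1)(1+\|x-x'\|/\rho_s)$, which is of the same form. Altogether $B^j$ changes by at most $(3\epsilon+o(1))\gamma_j\|x-x'\|+O(1)$, as required.

*Proof of (d).* Condition on the types. Within a group, $\mathcal E(x,U)$ says that certain labels $T_i'$ lie in $F^{-1}[0,y]$ and the others lie in $F^{-1}[y',1]$, for fixed $y,y'\in[0,1]$. This pair of sets is determined by the permutations in at most two cells at each level, so it has $O^*(1)$ possible values. Each value consists of two unions of $O(K^2)$ intervals, of measures $y$ and $1-y'$.

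By Lemma 3.1(b) and a union bound over these values, the event for this group has probability at most $O^*(1)$ times its probability under independent uniform labels. Multiply over the groups and average over the types. The conditioning on (3) costs a further factor of at most $2$. $\square$
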